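# Convergence of the Degenerate Robust Kalman Filter: Ergodic Models and Tolerances Small on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing convergence theory of the relative entropy robust Kalman filter requires a constant model, nonsingular measurement noise and a small constant tolerance. We study its Riccati-like iteration for stationary ergodic models in which both noises may be degenerate. Under three logarithmic moment conditions on the model, the iteration converges exponentially from every initial covariance, for all stationary tolerances $c_t$ with $\mathbb E\ln(1+c_0)$ small enough, if and only if the nominal prediction error is bounded in probability and the unreachable dynamics is exponentially stable. If either property fails, no stationary tolerance gives such convergence. Every rate below that of the standard Kalman filter is achieved once the mean is small enough. For weakly observable models with nonsingular measurement noise and further nondegeneracy and moment conditions, convergence in probability survives tolerances of arbitrary size, provided that they are rare. Two examples show that the logarithmic mean cannot be weakened in general and that the moment condition on the sensor cannot be removed.

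**Index Terms.** Robust Kalman filtering, low-rank filtering, random Riccati equation, Lyapunov exponents, contraction analysis.

## I. Introduction

A Kalman filter designed on an inaccurate model can underestimate its own error. Levy and Nikoukhah [1] address this through a minimax game: at each step an adversary may alter the transition density within a Kullback–Leibler ball, whose radius is called the tolerance. The solution is a risk sensitive filter whose risk sensitivity parameter is recomputed from the current covariance. Yi and Zorzi [2] extended the construction to degenerate densities.

Convergence has been studied by contraction analysis. Building on the risk sensitive case [3], the papers [4], [5] treat reachable and observable models with a small tolerance. The convergence theorem of [2] asks for stabilizability and for observability of the reachable subsystem; see [6] for its counterpart with a fixed risk sensitivity parameter. In all these works the model is constant, the tolerance or risk sensitivity parameter is constant, and the measurement noise is nonsingular.

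More is known about the standard filter. Anderson and Moore [7] treat uniformly stabilizable and detectable time-varying models, and Bougerol [8], [9] treats stationary ergodic ones. Packet losses are studied in [10], and also in [11] for a different robust estimator. Low-rank limits are studied in [12]. These results do not cover the filter of [1], [2], whose iteration contains an additional nonlinear step that is neither order preserving nor nonexpansive in general.

This paper extends the convergence theorem of [2] in the following ways.

1. Theorem 1 is an explicit contraction estimate for time-varying models admitting a suitable weight. It holds for every tolerance sequence.
2. Theorem 2, the main result, gives necessary and sufficient conditions for exponential convergence when the model is stationary ergodic and satisfies three logarithmic moment conditions. No rank or invertibility assumption is made, and the tolerance need only be small in logarithmic mean. Noise-free sensors and packet losses are special cases (Corollaries 2 and 3).
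3. Theorem 3 removes every moment condition on the tolerance for a class of weakly observable models with nonsingular measurement noise. Only the probability of a large tolerance has to be small.

Our thresholds are conservative, and we do not claim to enlarge the numerical bounds reported for constant models. The proofs do not use the contraction results of [2]–[6]. In particular, we differentiate the risk sensitivity parameter with respect to the covariance instead of treating it as given. Combining contraction with the subadditive ergodic theorem is Bougerol's idea [8].

Section II recalls the filter, and Section III proves the contraction estimate. Section IV contains the convergence analysis for ergodic models. Section V deals with tolerances of arbitrary size. Section VI presents the two examples, and Section VII concludes.

*Notation.* The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $K^+$ is the pseudo inverse of $K$. For $S>0$ and symmetric $X$, let $|X|_S=\|S^{-1/2}XS^{-1/2}\|_F$. We often use that, for $S,S'>0$,

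$$FSF^\top\le aS'\quad\Longrightarrow\quad |FXF^\top|_{S'}\le a|X|_S. \tag{1}$$

For a sequence of matrices or mappings, $F_{t,s}=F_{t-1}\cdots F_s$, and $F_{s,s}$ is the identity. A random matrix $X$ is *log-integrable* if $\mathbb E\ln^+\|X\|<\infty$. A sequence $X_t$ is *tempered* if $t^{-1}\ln^+\|X_t\|\to0$ almost surely (a.s.).

## II. Low-rank robust Kalman filter

The nominal model is

$$x_{t+1}=A_tx_t+B_tv_t,\qquad y_t=C_tx_t+D_tv_t,$$

where $x_t\in\mathbb R^n$ and $v_t\in\mathbb R^m$ is normalized white Gaussian noise. The matrices may have any rank. For $P\ge0$ define

$$\Sigma_t(P)=\begin{bmatrix}A_t\\C_t\end{bmatrix}P\begin{bmatrix}A_t\\C_t\end{bmatrix}^\top+\begin{bmatrix}B_t\\D_t\end{bmatrix}\begin{bmatrix}B_t\\D_t\end{bmatrix}^\top,\qquad K_t(P)=C_tPC_t^\top+D_tD_t^\top,$$

$$G_t(P)=(A_tPC_t^\top+B_tD_t^\top)K_t(P)^+,\qquad F_t(P)=A_t-G_t(P)C_t,$$

$$r_t(P)=A_tPA_t^\top+B_tB_t^\top-G_t(P)K_t(P)G_t(P)^\top.$$

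Completing the square gives, for every gain $G$,

$$[\,I\;\;{-G}\,]\,\Sigma_t(P)\,[\,I\;\;{-G}\,]^\top=r_t(P)+(G-G_t(P))K_t(P)(G-G_t(P))^\top. \tag{2}$$

Thus $r_t(P)$ is the minimum over $G$ of the left side. It follows that $r_t$ is order preserving and concave, and that $r_t(aP)\le ar_t(P)$ for $a\ge1$. Also $[\,I\;\;{-G_t(P)}\,]\Sigma_t(P)=[\,r_t(P)\;\;0\,]$, whence

$$r_t(P)-r_t(P')=F_t(P)(P-P')F_t(P')^\top. \tag{3}$$

Let $c\ge0$ be a tolerance and let $P\ge0$ be nonzero. The least favorable covariance is

$$\tilde P=\Phi_c(P)=MP,\qquad M=(I-\theta P)^{-1},$$

where $\theta\in[0,\|P\|^{-1})$ is the unique solution of

$$\operatorname{tr}M-n-\ln\det M=2c. \tag{4}$$

We set $\Phi_c(0)=0$. This is the pseudo inverse formula of [2] in another form. The robust filter has gain $G_t(\tilde P_t)$, where

$$\tilde P_t=\Phi_{c_t}(P_t),\qquad P_{t+1}=r_t(\tilde P_t). \tag{5}$$

If $K_t(\tilde P_t)$ is singular, the innovation components in its kernel vanish under every model of finite divergence. Deleting them leads back to the static game of [2]. A solution of (5) is called a *trajectory*. A solution with zero tolerance is called a *nominal solution*.

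Let $\rho(c)\ge1$ solve $\rho-1-\ln\rho=2c$, and write $\rho_t=\rho(c_t)$. Then $\ln\rho(c)\le2\sqrt c$, so

$$1+2c\le\rho(c)\le(1+c)^2\Big(1+2\sqrt{c/(1+c)}\Big).$$

In particular,

$$\ln\rho(c)\le2\ln(1+c)+2\sqrt{\ln(1+c)}. \tag{6}$$

As observed in [2], equation (4) implies $P\le\Phi_c(P)\le\rho(c)P$. Hence every trajectory satisfies

$$r_{t,s}(P_s)\le P_t\le\rho_s\cdots\rho_{t-1}\,r_{t,s}(P_s). \tag{7}$$

Consequently $\operatorname{Im}(P_t)$ depends on $P_s$ only through $\operatorname{Im}(P_s)$.

**Lemma 1.** *The mapping $\Phi_c$ is continuous, and it is smooth near every nonzero $P\ge0$. At such a point its derivative satisfies, for every $w>0$ and $S=P+wI$,*

$$|\Phi_c'(P)[X]-X|_S\le(\rho(c)^3-1)|X|_S.$$

*Proof.* Continuity at zero follows from $\Phi_c(P)\le\rho(c)P$. The case $c=0$ is trivial, so let $c>0$. The implicit function theorem applied to (4) gives smoothness and

$$\Phi_c'(P)[X]=MXM+\dot\theta\tilde P^2,\qquad \dot\theta=-\theta\,\frac{\operatorname{tr}(\tilde PMX)}{\|\tilde P\|_F^2}. \tag{8}$$

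Work in an eigenbasis of $P$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$. The eigenvalues $m_i=(1-\theta\sigma_i)^{-1}$ of $M$ lie in $[1,\rho]$, so $|MXM-X|_S\le(\rho^2-1)|X|_S$. By the Cauchy–Schwarz inequality,

$$|\operatorname{tr}(\tilde PMX)|\le\rho(\sigma_1+w)\|\tilde P\|_F|X|_S.$$

The quantity $\theta m_i\sigma_i/(\sigma_i+w)$ is largest for $i=1$, and $\theta m_1\sigma_1=m_1-1$. Therefore

$$|\theta\tilde P^2|_S\le\frac{\rho-1}{\sigma_1+w}\|\tilde P\|_F.$$

Thus $|\dot\theta\tilde P^2|_S\le\rho(\rho-1)|X|_S$. Finally, $2\rho^2-\rho-1\le\rho^3-1$. ∎

## III. Contraction analysis for time-varying models

Fix a nominal solution $\bar P_t$. Write $\bar K_t,\bar G_t,\bar F_t$ for the values of $K_t,G_t,F_t$ at $\bar P_t$, and put

$$J_t=C_t^\top\bar K_t^+C_t.$$

Let $G=\bar G_t+L$ and $F=\bar F_t-LC_t$. Comparing (2) at $P$ and at $\bar P_t$ gives

$$r_t(P)\le\bar P_{t+1}+F(P-\bar P_t)F^\top+L\bar K_tL^\top, \tag{9}$$

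with equality when $G=G_t(P)$.

Singular covariances lie at infinite distance from the interior of the cone in the usual invariant metrics. We therefore move the vertex of the cone from $0$ to a point $\bar P_t-H_t$. A sequence $H_t>0$ is a *weight*, with rates $q_t\in(0,1]$ and distortion $\chi\ge1$, if

$$\begin{bmatrix}\bar F_t\\C_t\end{bmatrix}H_t\begin{bmatrix}\bar F_t\\C_t\end{bmatrix}^\top\le\begin{bmatrix}q_tH_{t+1}&0\\0&\bar K_t\end{bmatrix} \tag{10}$$

and, for some numbers $w_t>0$,

$$H_t\le\bar P_t+w_tI\le\chi H_t. \tag{11}$$

**Lemma 2.**

*(a) The sequence $H_t=\bar P_t$ satisfies (10) with $q_t=1$.*

*(b) If $\operatorname{Im}(C_t)\subseteq\operatorname{Im}(\bar K_t)$ and $H_t^{-1}\ge q_t^{-1}\bar F_t^\top H_{t+1}^{-1}\bar F_t+J_t$, then (10) holds.*

*(c) Let $H_t$ be a weight. For every $P\ge0$,*

$$F_t(P)(P-\bar P_t+H_t)F_t(P)^\top\le r_t(P)-\bar P_{t+1}+q_tH_{t+1}. \tag{12}$$

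*Moreover, if a trajectory satisfies $P_t\ge\bar P_t-aH_t$ with $0\le a\le1$, then $P_{t+1}\ge\bar P_{t+1}-aq_tH_{t+1}$.*

*Proof.* (a) Congruence by $\left[\begin{smallmatrix}I&-\bar G_t\\0&I\end{smallmatrix}\right]$ turns $\Sigma_t(\bar P_t)$ into $\operatorname{diag}(\bar P_{t+1},\bar K_t)$. Discard the noise term.

(b) The matrix

$$T=\begin{bmatrix}(q_tH_{t+1})^{-1/2}\bar F_t\\(\bar K_t^+)^{1/2}C_t\end{bmatrix}H_t^{1/2}$$

satisfies $T^\top T\le I$, hence $TT^\top\le I$. Multiply on both sides by $\operatorname{diag}(q_tH_{t+1},\bar K_t)^{1/2}$.

(c) Congruence of (10) by $[\,I\;\;{-L}\,]$ gives $FH_tF^\top\le q_tH_{t+1}+L\bar K_tL^\top$. Together with the equality case of (9), this is (12). Since $\tilde P_t\ge P_t$, the same two relations at $\tilde P_t$ give

$$P_{t+1}-\bar P_{t+1}\ge-aq_tH_{t+1}+(1-a)L\bar K_tL^\top.\qquad∎$$

It follows that the convex sets

$$\mathcal D_t=\{P\ge0:\ P\ge\bar P_t-H_t/2\}$$

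are forward invariant. By (10), $K_t(P)$ has the same image as $\bar K_t$ for all $P\in\mathcal D_t$. Hence $F_t$ and $r_t$ are continuous on $\mathcal D_t$. By (3), the derivative of $r_t$ there is $X\mapsto F_t(P)XF_t(P)^\top$.

**Theorem 1.** *Let $H_t$ be a weight and let $c_t\ge0$ be any tolerance sequence. Consider two trajectories with $P_s,P_s'\in\mathcal D_s$ and $P_s,P_s'\le\bar P_s+(\lambda-1)H_s$, where $\lambda\ge1$. Then, for $t\ge s$,*

$$|P_t-P_t'|_{H_t}\le2\lambda\Big(\prod_{k=s}^{t-1}q_k\rho_k^{8\chi}\Big)|P_s-P_s'|_{H_s}. \tag{13}$$

*Proof.* Consider any trajectory starting on the segment from $P_s$ to $P_s'$, and denote it again by $P_k$. Put

$$S_k=P_k-\bar P_k+H_k,\qquad \tilde S_k=\tilde P_k-\bar P_k+H_k.$$

Since $S_k\ge H_k/2$, condition (11) yields

$$S_k\le P_k+w_kI\le S_k+(\chi-1)H_k\le2\chi S_k.$$

Lemma 1, property (1) and Bernoulli's inequality then give

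$$|\Phi_{c_k}'(P_k)[X]|_{S_k}\le\big(1+2\chi(\rho_k^3-1)\big)|X|_{S_k}\le\rho_k^{6\chi}|X|_{S_k} \tag{14}$$

whenever $P_k\ne0$. Likewise,

$$S_k\le\tilde S_k\le S_k+(\rho_k-1)P_k\le\rho_k^{2\chi}S_k.$$

Define $\lambda_s=\lambda$ and $\lambda_{k+1}=1-q_k+q_k\rho_k^{2\chi}\lambda_k$, so that $\lambda_k\ge1$. We claim that $S_k\le\lambda_kH_k$. This holds at $k=s$. If it holds at $k$, then (9) with $L=0$ and (10) give

$$S_{k+1}\le H_{k+1}+(\rho_k^{2\chi}\lambda_k-1)\bar F_kH_k\bar F_k^\top\le\lambda_{k+1}H_{k+1}.$$

Now let $F=F_k(\tilde P_k)$. By (12) and the claim,

$$FS_kF^\top\le F\tilde S_kF^\top\le S_{k+1}-(1-q_k)H_{k+1}\le\frac{q_k\rho_k^{2\chi}\lambda_k}{\lambda_{k+1}}S_{k+1}. \tag{15}$$

Let $X_k$ be the derivative of $P_k$ with respect to the parameter $\tau\in(0,1)$ of the segment. By (7), the image of $P_k$ is the same for all such $\tau$. So either $P_k$ never vanishes and Lemma 1 applies, or it vanishes identically and all later derivatives are zero. In both cases (1), (14) and (15) give

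$$\lambda_{k+1}|X_{k+1}|_{S_{k+1}}\le q_k\rho_k^{8\chi}\lambda_k|X_k|_{S_k}.$$

Multiply these inequalities, and use $|X_t|_{H_t}\le\lambda_t|X_t|_{S_t}$ and $|X_s|_{S_s}\le2|X_s|_{H_s}$. Integration over $\tau$, with continuity at the endpoints, proves (13). ∎

**Corollary 1.** *Let $\bar P_0=0$. Suppose that, for all $t\ge s\ge0$,*

$$\bar K_t>0,\qquad\|\bar P_t\|\le a,\qquad\|J_t\|\le b,\qquad\|\bar F_{t,s}\|^2\le\kappa\mu^{t-s},$$

*with $0\le\mu<1$. Put $q=(1+\mu)/2$ and $\chi=\kappa(1+a)(1+b)(1+\mu)/(1-\mu)$. Then any two trajectories approach each other exponentially whenever*

$$\limsup_{t\to\infty}\frac1t\sum_{k<t}c_k<\Big(\frac{\ln q}{16\chi}\Big)^2.$$

*Proof.* Let $H_t^{-1}=\sum_{k\ge t}q^{t-k}\bar F_{k,t}^\top(I+J_k)\bar F_{k,t}$. Then $(1+a)\chi^{-1}I\le H_t\le I$, and Lemma 2(b) applies. Thus $H_t$ is a weight with $w_t=1$, and $\mathcal D_0$ is the whole cone. Use (13), $\ln\rho_k\le2\sqrt{c_k}$ and Jensen's inequality. ∎

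## IV. Convergence analysis for ergodic models

From now on, $(A_t,B_t,C_t,D_t)_{t\in\mathbb Z}$ is a stationary ergodic process known to the filter, and **$A_0$ and $B_0$ are log-integrable**. A sequence is called *stationary* if it is jointly stationary and ergodic with the model and the other sequences under consideration. A stationary nominal solution is *regular* if $J_0$ is log-integrable.

We use Kingman's theorem [13] in the following form. Let $\ell_{t,s}\ge0$ be stationary, with $\ell_{t,s}\le\ell_{t,u}\ell_{u,s}$ for $s<u<t$, and let $\ell_{1,0}$ be log-integrable. Then $t^{-1}\ln\ell_{t,0}$ and $t^{-1}\ln\ell_{0,-t}$ converge a.s. to

$$\inf_{N\ge1}N^{-1}\mathbb E\ln\ell_{N,0}\in[-\infty,\infty).$$

We call this number the *exponent* of $\ell$.

Fix a regular stationary nominal solution $\bar P_t$, and define

$$\mathcal R_t=\operatorname{Im}(\bar P_t),\qquad\mathcal X_t=\{x:\ C_k\bar F_{k,t}x\in\operatorname{Im}(\bar K_k)\text{ for all }k\ge t\}.$$

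Let $U_t$, $V_t$ and $\Pi_t$ be the orthogonal projections onto $\mathcal R_t$, $\mathcal R_t^\perp$ and $\mathcal X_t$. Clearly $\bar F_t\mathcal X_t\subseteq\mathcal X_{t+1}$. Lemma 2(a) shows that $\bar F_t\mathcal R_t\subseteq\mathcal R_{t+1}$ and $\mathcal R_t\subseteq\mathcal X_t$. If all $\bar K_t$ are nonsingular, then $\Pi_t=I$. Finally, put

$$Z_t=I+\bar P_t,\qquad T_t=Z_{t+1}^{-1/2}\bar F_t\Pi_tZ_t^{1/2}.$$

**Lemma 3.** *The sequence $Z_t$ is tempered and $T_0$ is log-integrable. The limits*

$$\gamma=\lim_{t\to\infty}\frac1t\ln\|\bar F_{t,0}\Pi_0\|,\qquad\gamma_u=\lim_{t\to\infty}\frac1t\ln\|V_t\bar F_{t,0}\Pi_0\|$$

*exist a.s. and are the exponents of $\|T_{t,s}\|$ and $\|V_tT_{t,s}\|$, respectively.*

*Proof.* Let $f_t=\ln\det Z_t$, $a_t=1+\|A_t\|^2+\|B_t\|^2$ and

$$Z'=I+A_t\bar P_tA_t^\top+B_tB_t^\top\ge Z_{t+1}.$$

Comparison of ordered eigenvalues gives $\det Z'\le a_t^n\det Z_t$. So $f_1-f_0$ has an integrable positive part. By Birkhoff's theorem, $f_t/t$ tends a.s. to $\mathbb E(f_1-f_0)\in[-\infty,\infty)$. By stationarity it tends to zero in probability. Hence $f_1-f_0$ is integrable and $f_t/t\to0$ a.s., so $Z_t$ is tempered.

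Since $\bar G_t=\bar G_t\bar K_t\bar K_t^+$, we have

$$\bar G_tC_tC_t^\top\bar G_t^\top\le\|J_t\|\,\bar G_t\bar K_t\bar G_t^\top\le\|J_t\|Z'.$$

Together with $\bar F_t\bar P_t\bar F_t^\top\le\bar P_{t+1}$, this gives $\bar F_tZ_t\bar F_t^\top\le2(a_t+\|J_t\|)Z'$. Moreover, $Z'\le(\det Z'/\det Z_{t+1})Z_{t+1}$. As $\Pi_t$ commutes with $Z_t$, we obtain

$$\|T_t\|^2\le2(a_t+\|J_t\|)\,a_t^n\,e^{f_t-f_{t+1}},$$

which is log-integrable.

Finally, $T_{t,0}=Z_t^{-1/2}\bar F_{t,0}\Pi_0Z_0^{1/2}$, $V_tZ_t^{-1/2}=V_t$ and $V_{t+1}T_t=V_{t+1}T_tV_t$. Kingman's theorem applies. ∎

The next formula is of the same kind as the closed form used in [12].

**Lemma 4.** *Let $Y_t=r_{t,0}(\bar P_0+I)-\bar P_t$ and $O_t=\sum_{k=0}^{t-1}\Pi_0\bar F_{k,0}^\top J_k\bar F_{k,0}\Pi_0$. There is a finite random time $t_0$ such that*

$$Y_t=\bar F_{t,0}\Pi_0(I+O_t)^{-1}\Pi_0\bar F_{t,0}^\top,\qquad t\ge t_0. \tag{16}$$

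*Every trajectory started at time zero satisfies $\operatorname{Im}(P_t)\subseteq\mathcal X_t$ for $t\ge t_0$.*

*Proof.* Fix a realization of the model. By (9), $Y_t$ is the Kalman prediction covariance of the auxiliary system

$$\xi_{k+1}=\bar F_k\xi_k,\qquad\eta_k=C_k\xi_k+\bar K_k^{1/2}u_k,\qquad\xi_0\sim\mathcal N(0,I),$$

with normalized white noise $u_k$. The components of $\eta_k$ in $\ker(\bar K_k)$ are noise-free functions of $\xi_0$. Their common kernel, over $k<t$, decreases with $t$ and equals $\mathcal X_0$ from some time $t_0$ on. From then on they reveal exactly $(I-\Pi_0)\xi_0$. The remaining components carry the information matrix $O_t$ about the independent vector $\Pi_0\xi_0$. This proves (16).

Every $P_0$ is bounded by a multiple of $\bar P_0+I$. By (7), $P_t$ is then bounded by a multiple of $\bar P_t+Y_t$, whose image lies in $\mathcal X_t$. ∎

We call the model with $(A_t\Pi_t,C_t\Pi_t)$ in place of $(A_t,C_t)$ the *reduced model*. A trajectory with $\operatorname{Im}(P_t)\subseteq\mathcal X_t$ is also a trajectory of the reduced model. In that model $\bar P_t,\bar K_t,\bar G_t$ are unchanged, while $\bar F_t$ and $J_t$ become $\bar F_t\Pi_t$ and $\Pi_tJ_t\Pi_t$. Furthermore, $\operatorname{Im}(C_t\Pi_t)\subseteq\operatorname{Im}(\bar K_t)$.

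A standard random Lyapunov norm [14] would give (10), but it need not have bounded distortion. We obtain (11) by adding a trace term to the Lyapunov equation.

**Lemma 5.** *Let $e^{2\gamma}<q<1$. The reduced model has stationary weights $H_t^\varepsilon$, $0<\varepsilon<1$, with stationary rates $q_t^\varepsilon\in[q,1)$ and deterministic distortions $\chi_\varepsilon$. They satisfy $H_t^\varepsilon\ge\varepsilon\bar P_t$ and share the same $w_t\le1$. Moreover, $\mathbb E\ln q_0^\varepsilon\to\ln q$ as $\varepsilon\to0$.*

*Proof.* For $\delta\ge0$ consider the order preserving linear mappings

$$\mathcal L_t(\Lambda)=q^{-1}\big[T_t^\top\Lambda T_t+\delta\operatorname{tr}(T_t^\top\Lambda T_t)I\big].$$

The numbers $\ell_{t,s}=\|\mathcal L_s\cdots\mathcal L_{t-1}(I)\|$ are submultiplicative. For $\delta=0$ their exponent is $2\gamma-\ln q<0$, so $\mathbb E\ln\ell_{N,0}<0$ for some $N$. By monotone convergence this remains true for some $\delta>0$, which we fix. The exponent is then negative.

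The sequence $g_t=1+\|Z_t\|\|J_t\|$ is tempered. Therefore

$$\Lambda_t=\sum_{k\ge t}g_k\,\mathcal L_t\cdots\mathcal L_{k-1}(I)$$

converges a.s., is stationary, and satisfies $\Lambda_t=g_tI+\mathcal L_t(\Lambda_{t+1})$. Put

$$w_t^{-1}=g_t+\delta q^{-1}\operatorname{tr}(T_t^\top\Lambda_{t+1}T_t)\ge1.$$

Then $I\le w_t\Lambda_t\le(1+\delta^{-1})I$. Hence $W_t=Z_t^{1/2}\Lambda_t^{-1}Z_t^{1/2}$ satisfies

$$\frac{\delta}{1+\delta}\,w_tI\le W_t\le\bar P_t+w_tI.$$

The equation for $\Lambda_t$ also gives

$$W_t^{-1}\ge q^{-1}\Pi_t\bar F_t^\top W_{t+1}^{-1}\bar F_t\Pi_t+\|J_t\|I.$$

By Lemma 2(b), $W_t$ satisfies (10) for the reduced model with rate $q$.

Set $H_t^\varepsilon=\varepsilon\bar P_t+(1-\varepsilon)W_t$. Condition (11) holds with

$$\chi_\varepsilon=\max\Big\{\frac1\varepsilon,\frac{1+\delta}{\delta(1-\varepsilon)}\Big\}.$$

Let $\mu_t=\|W_t^{-1}\|\|\bar P_t\|$, so that $\bar P_t\le\mu_tW_t$. Then

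$$\varepsilon\bar P_{t+1}+(1-\varepsilon)qW_{t+1}\le q_t^\varepsilon H_{t+1}^\varepsilon,\qquad q_t^\varepsilon=\frac{\varepsilon\mu_{t+1}+(1-\varepsilon)q}{\varepsilon\mu_{t+1}+1-\varepsilon}.$$

Lemma 2(a) and linearity now give (10) for $H_t^\varepsilon$. The last assertion follows by bounded convergence. ∎

We say that a trajectory *covers* $\bar P$ if $\operatorname{Im}(P_s)\supseteq\mathcal R_s$ for some $s$. By (7), this inclusion then holds at all later times.

**Proposition 1.** *Let $\bar P_t$ be a regular stationary nominal solution with $\gamma<0$, and let $0<\beta<-2\gamma$. There is $c_{MAX}>0$, depending only on $\beta$ and the law of the model together with $\bar P$, such that the following hold.*

*(a) Almost surely, for every tolerance sequence with*

$$\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\ln(1+c_k)<c_{MAX}, \tag{17}$$

*any two trajectories started at time zero and covering $\bar P$ satisfy $\limsup_tt^{-1}\ln\|P_t-P_t'\|<-\beta$.*

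*(b) For every stationary tolerance with $\mathbb E\ln(1+c_0)<c_{MAX}$, there is a stationary trajectory $P_t^*$ with $\operatorname{Im}(P_t^*)=\mathcal R_t$.*

*Proof.* Choose $q\in(e^{2\gamma},e^{-\beta})$, and then $\varepsilon$ such that $\mathbb E\ln q_0^\varepsilon<-\beta$. Write $H_t,q_t,\chi$ for the corresponding quantities in Lemma 5. Define $c_{MAX}$ by

$$16\chi\big(c_{MAX}+\sqrt{c_{MAX}}\big)=-\beta-\mathbb E\ln q_0. \tag{18}$$

(a) From time $t_0$ on, we may work in the reduced model. A covering trajectory satisfies

$$P_s\ge(1-\varepsilon')\bar P_s\ge\bar P_s-H_s^{\varepsilon'}$$

for some $s\ge t_0$ and some rational $\varepsilon'\in(0,1)$. Lemma 2(c) gives

$$P_t\ge\bar P_t-\Big(\prod_{k=s}^{t-1}q_k^{\varepsilon'}\Big)H_t^{\varepsilon'}.$$

The product tends to zero a.s., and $H_t^{\varepsilon'}\le\bar P_t+w_tI\le\chi H_t$. So both trajectories eventually enter $\mathcal D_t$, and Theorem 1 applies.

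By Birkhoff's theorem, (6), Jensen's inequality and (18),

$$\limsup_{t\to\infty}\frac1t\sum_{k<t}\ln(q_k\rho_k^{8\chi})<-\beta.$$

Since $\|X\|\le\|Z_t\|\,|X|_{H_t}$ and $Z_t$ is tempered, (a) follows.

(b) Let $P_t^{(s)}$ be the trajectory started from $\bar P_s$ at time $s$. By (7), it has image $\mathcal R_t$ and is bounded below by $\bar P_t$. In addition,

$$0\le P_s^{(s-1)}-\bar P_s\le\chi(\rho_{s-1}-1)H_s.$$

Theorem 1 with $\lambda=\chi\rho_{s-1}$ yields

$$|P_t^{(s-1)}-P_t^{(s)}|_{H_t}\le2\sqrt n\,\chi^2\rho_{s-1}^2\prod_{k=s}^{t-1}q_k\rho_k^{8\chi}.$$

By Birkhoff's theorem the right side decays exponentially as $s\to-\infty$. Thus $P_t^{(s)}$ has a stationary limit $P_t^*\ge\bar P_t$ with image $\mathcal R_t$. It solves (5) by continuity on $\mathcal D_t$. ∎

We now select the nominal solution relevant to arbitrary initial conditions. The matrices $r_{t,s}(0)$ increase as $s\to-\infty$. Our first condition is:

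**(C1)** The limit $\bar P_t=\lim_{s\to-\infty}r_{t,s}(0)$ is finite a.s.

By stationarity, (C1) says that the nominal prediction covariance $r_{t,0}(0)$ is bounded in probability.

Under (C1), let $e_{t,s}\in[0,1]$ be the least number such that $r_{t,s}(0)\ge(1-e_{t,s})\bar P_t$. Then $e_{t,s}\to0$ as $s\to-\infty$. The inequalities

$$(1-e_{t,s})\,r_t(\bar P_t)\le r_{t+1,s}(0)\le r_t(\bar P_t)$$

show that $\bar P_t$ is a stationary nominal solution. We call it the *minimal solution*. When it is regular, our second condition is:

**(C2)** The minimal solution has $\gamma_u<0$.

**Remark 1.** The minimal solution is regular for every constant model satisfying (C1). It is also regular if $D_tD_t^\top>0$ and $C_0^\top(D_0D_0^\top)^{-1}C_0$ is log-integrable.

If $D_tD_t^\top>0$ and $B_tD_t^\top=0$, then $\operatorname{Im}(r_t(P))=A_t\operatorname{Im}(P)+\operatorname{Im}(B_t)$. In that case $\mathcal R_t$ is the subspace reachable from the past. Since $\operatorname{Im}(\bar G_t)\subseteq\mathcal R_{t+1}$, we have $V_t\bar F_{t,0}\Pi_0=V_tA_{t,0}$. Thus (C2) says that the unreachable dynamics is exponentially stable.

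The next proof combines the classical argument for concave operators [15] with the familiar behavior of exponents of block triangular products [16].

**Lemma 6.** *Assume (C1), and let the minimal solution be regular. Then $e_{t,s}$ has a negative exponent, and almost surely every trajectory covers $\bar P$. If $\gamma_u<0$, then $\gamma<0$. If $\gamma_u\ge0$, then $\gamma=\gamma_u$.*

*Proof.* For $s<u<t$, monotonicity and concavity give

$$r_{t,s}(0)\ge(1-e_{u,s})\bar P_t+e_{u,s}\,r_{t,u}(0)\ge(1-e_{u,s}e_{t,u})\bar P_t.$$

So $e$ is submultiplicative. Since $e\le1$ and $e_{0,-N}\to0$, we have $\mathbb E\ln e_{N,0}<0$ for large $N$, and the exponent is negative. Covering follows from $P_t\ge r_{t,0}(0)$.

Iterating (9) with $L=0$ gives

$$\bar F_{t,0}\bar P_0\bar F_{t,0}^\top\le\bar P_t-r_{t,0}(0)\le e_{t,0}\bar P_t.$$

Hence the exponent $\gamma_r$ of $\|T_{t,s}U_s\|$ is negative.

Let $\ell_{t,s}=\max\{\|T_{t,s}U_s\|,\|V_tT_{t,s}\|\}$. This is submultiplicative, with exponent $\max\{\gamma_r,\gamma_u\}$. The change of coordinates $\epsilon U_t+V_t$ preserves $\gamma$ and multiplies the off-diagonal block of $T_{N,0}$ by $\epsilon$. Therefore

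$$N\gamma\le\mathbb E\ln\big(\ell_{N,0}+\epsilon\|T_{N,0}\|\big).$$

Let $\epsilon\downarrow0$ and take the infimum over $N$. This gives $\gamma\le\max\{\gamma_r,\gamma_u\}$, while $\gamma\ge\gamma_u$ is clear. ∎

Given a stationary tolerance, we say that the filter *converges* if (5) has a stationary trajectory $P_t^*$ such that, almost surely,

$$\limsup_{t\to\infty}t^{-1}\ln\|P_t-P_t^*\|<0\qquad\text{for every }P_0\ge0.$$

**Theorem 2.** *Let the model be stationary ergodic with $A_0$ and $B_0$ log-integrable. Assume that the minimal solution, if finite, is regular. The following are equivalent.*

1. *Conditions (C1) and (C2) hold.*
2. *There is $c_{MAX}>0$ such that the filter converges for every stationary tolerance with $\mathbb E\ln(1+c_0)<c_{MAX}$.*
3. *The filter converges for at least one stationary tolerance.*

*When they hold, $\gamma<0$. For each $\beta\in(0,-2\gamma)$, the number $c_{MAX}$ can be chosen so that:*

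- *the stationary trajectory in 2) is unique, has image $\mathcal R_t$, and attracts every trajectory faster than $e^{-\beta t}$;*
- *almost surely, any two trajectories approach each other faster than $e^{-\beta t}$ under every tolerance sequence satisfying (17), stationary or not.*

*Proof.* Assume 1). By Lemma 6, $\gamma<0$ and every trajectory covers $\bar P$. Proposition 1 gives 2) and the statements on the image and the rate. The difference of two stationary trajectories is stationary and tends to zero, so it vanishes. Clearly 2) implies 3).

Assume 3). By (7), $r_{t,s}(0)\le P_t^*$, so (C1) holds. Let $P_t$ start from $0$, and let $P_t'$ start from $\bar P_0+I$. By (7), $V_tP_t=0$ and $P_t'\ge\bar P_t+Y_t$. Hence (16) gives, for $t\ge t_0$,

$$\|P_t'-P_t\|\ge\|V_tY_tV_t\|\ge\frac{\|V_t\bar F_{t,0}\Pi_0\|^2}{1+\|O_t\|}.$$

Suppose that $\gamma_u\ge0$. Then $\gamma=\gamma_u$ by Lemma 6. Since $J_t$ is tempered, $\limsup_tt^{-1}\ln(1+\|O_t\|)\le2\gamma_u$. It follows that $\liminf_tt^{-1}\ln\|P_t'-P_t\|\ge0$, which contradicts 3). ∎

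**Remark 2.** The zero tolerance is allowed in 3). Under the hypotheses of the theorem, the robust filter therefore converges for all tolerances small in mean exactly when the standard filter converges. When $\gamma<0$, the matrices $O_t$ are bounded, and (16) gives $t^{-1}\ln\|Y_t\|\to2\gamma$. Thus $-2\gamma$ is precisely the worst-case rate of the standard filter.

**Remark 3.** Proposition 1 also applies to nonminimal solutions, which arise when unstable modes are not excited by noise. Suppose that the standard filter converges exponentially from every $P_0>0$ to a regular stationary solution. The argument just given, with $V_t$ replaced by $I$, shows that $\gamma<0$ for this solution. The robust filter then converges exponentially from every $P_0>0$ whenever $\mathbb E\ln(1+c_0)$ is small enough.

For constant models the conditions become algebraic, whatever the rank of $D$.

**Corollary 2.** *Let $A,B,C,D$ be constant. Iteration (5) converges exponentially to a limit independent of $P_0\ge0$, for every sufficiently small constant $c>0$, if and only if $(A,C)$ is detectable and*

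$$\begin{bmatrix}A-zI&B\\C&D\end{bmatrix}$$

*has its normal rank at every complex $z$ with $|z|\ge1$. If these conditions fail, no constant tolerance gives such convergence.*

*Proof.* Detectability implies (C1), by taking a stabilizing $G$ in (2). Conversely, suppose that (C1) and (C2) hold. If $Ax=zx$, $Cx=0$ and $x\ne0$, then $\bar Fx=zx$ and $x$ belongs to the complexification of $\mathcal X$. Since $\gamma<0$, we get $|z|<1$. It remains to show that, under (C1), condition (C2) is the rank condition.

Complexify all spaces, and put $\bar B=B-\bar GD$ and $\mathcal Y=\operatorname{Im}(\bar K)$. The pencil has the same rank as the mapping

$$(x,v)\mapsto\big((\bar F-zI)x+\bar Bv,\ Cx+Dv\big).$$

Since $\bar P=\bar F\bar P\bar F^\top+\bar B\bar B^\top$ and $\bar K=C\bar PC^\top+DD^\top$, it sends $\mathcal R\times\mathbb C^m$ into $\mathcal R\times\mathcal Y$.

This restriction is onto for every $z$. Indeed, let $(\xi,\eta)\in\mathcal R\times\mathcal Y$ be orthogonal to its range, and put $\zeta=\eta-\bar G^\top\xi$. Then $\xi^*B+\zeta^*D=0$, and $\xi^*A+\zeta^*C$ agrees with $z\xi^*$ on $\mathcal R$. Let $X_t=r_{t,0}(0)$, whose image lies in $\mathcal R$. The Schur complement inequality $\Sigma(X_t)\ge\operatorname{diag}(X_{t+1},0)$, evaluated at $(\xi,\zeta)$, gives

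$$\xi^*X_{t+1}\xi\le|z|^2\,\xi^*X_t\xi.$$

As $X_0=0$ and $X_t\to\bar P$, we obtain $\xi=0$. Then $\eta^*\bar K\eta=0$, so $\eta=0$.

The rank therefore drops exactly where the induced mapping

$$x\mapsto\big((\bar F-zI)x\bmod\mathcal R,\ Cx\bmod\mathcal Y\big)$$

on $\mathbb C^n/\mathcal R$ is not injective. By the Hautus test, these points are the eigenvalues of $\bar F$ on $\mathcal X/\mathcal R$. Their largest modulus is $e^{\gamma_u}$, taken to be zero if there are none. Apply Theorem 2. ∎

If $DD^\top>0$ and $BD^\top=0$, the rank condition is stabilizability of $(A,B)$. The hypotheses of [2] imply detectability, so Corollary 2 contains the convergence theorem of that paper. Its hypotheses also suffice when measurements are lost.

**Corollary 3.** *Let $DD^\top>0$ and $BD^\top=0$. Let $(A,B)$ be stabilizable, with observable reachable subsystem. Replace $C$ by $\pi_tC$, where $\pi_t\in\{0,1\}$ is stationary ergodic and $\Pr(\pi_0=\dots=\pi_{n-1}=1)>0$. Then all conclusions of Theorem 2 hold. In particular, they hold for independent arrivals at any positive rate.*

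*Proof.* A state started from zero stays in the reachable subspace. Almost surely a run of $n$ arrivals occurs before time $t$. From that run the state can be estimated with an error that does not depend on earlier states. This gives (C1). Regularity and (C2) follow from Remark 1. ∎

## V. Tolerances of arbitrary size

A large tolerance can make the covariance very large. When the model is observable, subsequent measurements remove this effect however large it is. To exploit this, we use the bounded metric

$$d(P,P')=\|(I+P)^{-1}-(I+P')^{-1}\|_F\le\sqrt n.$$

Throughout this section, $D_tD_t^\top>0$ and $B_tD_t^\top=0$. Put

$$\hat C_t=(D_tD_t^\top)^{-1/2}C_t,\qquad\Gamma_t=A_t^\top A_t+\hat C_t^\top\hat C_t.$$

We impose the following assumption.

**(O)** Almost surely $B_t\ne0$ and $\Gamma_t>0$. The quantities $\hat C_0$, $\|B_0\|^{-1}$ and $\Gamma_0^{-1}$ are log-integrable. For some $k$, with positive probability,

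$$\bigcap_{j=0}^{k-1}\ker(C_jA_{j,0})=\{0\}.$$

The last requirement is weak observability in the sense of [8]. A constant model satisfies (O) exactly when $B\ne0$ and $(A,C)$ is observable.

A time window over which the displayed intersection is trivial will be called *observable*. If $[s,t)$ contains such a window, then $r_{t,s}$ is bounded on the whole cone. Indeed, least squares on that window estimates $x_t$ with an error depending only on the noise. By ergodicity, observable windows occur infinitely often in both time directions. In particular, (O) implies (C1).

**Lemma 7.** *Assume (O). There is a stationary log-integrable sequence $b_t\ge1$ such that, for every $c\ge0$, the mapping $r_t\circ\Phi_c$ is $b_t$-Lipschitz for $d$ on*

$$\mathcal E_t=\{P:\ P\ge B_{t-1}B_{t-1}^\top\}.$$

*It maps the whole cone into $\mathcal E_{t+1}$.*

*Proof.* The last statement follows from $r_t(P)\ge r_t(0)=B_tB_t^\top$. In the coordinate $\Omega=(I+P)^{-1}$, both the cone and $\mathcal E_t$ are convex. So it suffices to bound derivatives in a direction $\Delta$.

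Let $c>0$ and $\tilde\Omega=(I+\tilde P)^{-1}$. By (8), the derivative of $\Phi_c$ in these coordinates is

$$E\Delta E-\dot\theta(\tilde\Omega\tilde P)^2,\qquad E=\tilde\Omega M(I+P),$$

where $\dot\theta$ is evaluated at $X=-(I+P)\Delta(I+P)$. The eigenvalues of $E$ are

$$\frac{1+\sigma_i}{1+\sigma_i-\theta\sigma_i}\le1+\theta\le1+\sigma_1^{-1}.$$

Using $\theta\sigma_1<1$, we also have

$$|\dot\theta|\le\frac{\sqrt n\,\theta\,m_1^2\sigma_1(1+\sigma_1)^2}{m_1^2\sigma_1^2}\|\Delta\|_F\le\sqrt n\,(1+\sigma_1^{-1})^2\|\Delta\|_F.$$

Since $\|\tilde\Omega\tilde P\|\le1$, the Lipschitz constant of $\Phi_c$ on $\mathcal E_t$ is at most $(n+1)(1+\|B_{t-1}\|^{-2})^2$.

For $r_t$, drop the time index. By (3), its derivative is $\Delta\mapsto E'\Delta E'^\top$, where $E'=(I+r(P))^{-1}F(P)(I+P)$. Let

$$P^a=P-P\hat C^\top(I+\hat CP\hat C^\top)^{-1}\hat CP.$$

Then

$$r(P)=AP^aA^\top+BB^\top,\qquad\hat CP^a\hat C^\top\le I,\qquad F(P)(I+P)=A+AP^a(I-\hat C^\top\hat C).$$

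The first two relations give

$$\|(I+r(P))^{-1}AP^aA^\top\|\le1+\|B\|^2,\qquad\|(I+r(P))^{-1}AP^a\hat C^\top\|\le1.$$

Writing $AP^a=(AP^aA^\top A+AP^a\hat C^\top\hat C)\Gamma^{-1}$, we obtain

$$\|E'\|\le\|A\|+\big((1+\|B\|^2)\|A\|+\|\hat C\|\big)\|\Gamma^{-1}\|\,(1+\|\hat C\|^2).$$

Both bounds are log-integrable and independent of $P$ and $c$. ∎

**Theorem 3.** *Let the model be stationary ergodic, with $A_0,B_0$ log-integrable, $D_tD_t^\top>0$ and $B_tD_t^\top=0$. Assume (O) and (C2). There are $c_*,\nu>0$ such that, for every stationary finite-valued tolerance with*

$$\Pr(c_0>c_*)<\nu,$$

*iteration (5) has a unique stationary trajectory $P_t^*$. Almost surely, $d(P_t,P_t^*)\to0$ exponentially for every $P_0\ge0$. In particular, $P_t-P_t^*\to0$ in probability.*

*Proof.* The minimal solution is regular by Remark 1, and $\gamma<0$ by Lemma 6. Here $\Pi_t=I$. Fix a weight from Lemma 5, with parameter $\varepsilon$. Choose $c_*>0$ such that

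$$\mathbb E\ln q_0+8\chi\ln\rho(c_*)<0.$$

Let $\ell^*_{t,s}$ be the supremum, over all tolerances in $[0,c_*]$, of the $d$-Lipschitz constant of $P_s\mapsto P_t$ on $\mathcal E_s$. By continuity the supremum may be taken over a countable set, so it is measurable. It is stationary and submultiplicative, and $\ell^*_{t,s}\le b_s\cdots b_{t-1}$.

Almost surely there is a time $\tau$ such that $[0,\tau)$ contains an observable window and $e_{\tau,0}\le\varepsilon/2$. By (7), all trajectories with tolerances at most $c_*$ lie at time $\tau$ in one bounded subset of $\mathcal D_\tau$. On bounded sets $\|P-P'\|_F$ is at most a constant multiple of $d(P,P')$. The inequality $d(P,P')\le\|P-P'\|_F$ holds everywhere. Lemma 7 up to time $\tau$, followed by Theorem 1, shows that $\ell^*$ has a negative exponent.

Consequently there are $N$ and $\kappa>0$ such that

$$u=\max\{\ln\ell^*_{N,0},-\kappa\}$$

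has negative expectation. The variable $h=\kappa+\sum_{k=0}^{N-1}\ln b_k$ is nonnegative and integrable. Choose $\nu>0$ so that $\mathbb E[h\mathbf 1_{\mathcal B}]<-\mathbb Eu$ for every event $\mathcal B$ of probability at most $N\nu$.

Now let $\ell_{t,s}$ be the $d$-Lipschitz constant on $\mathcal E_s$ for the actual tolerance. Let $\mathcal B$ be the event that $c_k>c_*$ for some $0\le k<N$. Then $\ln\ell_{N,0}\le u+h\mathbf 1_{\mathcal B}$, so $\mathbb E\ln\ell_{N,0}<0$. Thus $\ell$ has a negative exponent, and any two trajectories approach each other exponentially in $d$.

For existence, let $P_t^{(s)}$ start from zero at time $s$. Then

$$d(P_t^{(s)},P_t^{(s-1)})\le\sqrt n\,\ell_{t,s+1},$$

which is summable as $s\to-\infty$. The matrices $P_t^{(s)}$ remain bounded, by (7) applied from the start of an observable window preceding $t$. They therefore converge to a finite stationary limit, which solves (5) by continuity.

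Uniqueness follows as in Theorem 2. Finally, $P_t^*$ is bounded in probability, so convergence in $d$ implies $P_t-P_t^*\to0$ in probability. ∎

## VI. Examples

**Example 1 (the logarithmic mean cannot be weakened).** Take

$$A=a,\qquad B=[\,1\;\;0\,],\qquad C=0,\qquad D=[\,0\;\;1\,],\qquad0<|a|<1.$$

The hypotheses of Theorem 2 hold, as do (C1) and (C2). Iteration (5) reads $P_{t+1}=a^2\rho_tP_t+1$. Since $\rho_t\ge1+c_t$, distinct trajectories separate exponentially whenever $\mathbb E\ln(1+c_0)>-2\ln|a|$.

For large $b$, let the $c_t$ be independent, equal to $b$ with probability $-3\ln|a|/\ln(1+b)$ and zero otherwise. The filter does not converge. Yet $\mathbb E\varphi(c_0)\to0$ as $b\to\infty$, for every $\varphi\ge0$ with $\varphi(0)=0$ and $\varphi(c)=o(\ln c)$ at infinity. So no such function can replace $\ln(1+c)$ in Theorem 2. The example also shows that weak observability cannot be omitted from Theorem 3.

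**Example 2 (regularity cannot be removed).** Let $\omega_j\in(0,1]$ be independent and identically distributed, with $\mathbb E\ln(1/\omega_j)=\infty$. The state has two components, and $x^2_{t+1}=x^2_t/2$ at all times. The $j$-th pair of steps is

$$\begin{aligned}\text{first step:}\quad&x^1_{t+1}=\omega_jv^1_t,&&y_t=v^2_t,\\ \text{second step:}\quad&x^1_{t+1}=v^1_t,&&y_t=x^1_t+\omega_jv^1_t.\end{aligned}$$

A uniformly random phase makes this model stationary and ergodic. All its matrices are bounded, and $D_tD_t^\top>0$.

After a first step the covariance is diagonal, with first entry $\omega_j^2$. After the following second step that entry is $m/(1+m)$, where $m=(1-\theta\omega_j^2)^{-1}$. For the standard filter $m=1$, and the second diagonal entry decays as $4^{-t}$. So the standard filter converges.

Now fix any constant $c>0$. From $P_0=0$, the second diagonal entry stays zero and $m=\rho(c)$. From $P_0=\operatorname{diag}(0,1)$, that entry is at least $4^{-t}$, so $\theta\le4^t$. The Borel–Cantelli lemma gives $\liminf_j16^j\omega_j^2=0$ a.s. Hence $m\to1$ along a subsequence, and for these two trajectories

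$$\limsup_{t\to\infty}\|P_t-P_t'\|\ge\frac{\rho(c)}{1+\rho(c)}-\frac12>0.$$

The robust filter thus fails to converge at every positive constant tolerance, although the standard filter converges exponentially. The only hypothesis of Theorem 2 that fails is regularity: at second steps, $\|J_t\|=1/(2\omega_j^2)$.

## VII. Conclusions

For stationary ergodic models satisfying three logarithmic moment conditions, we have shown that the degenerate robust Kalman filter converges exponentially for all tolerances small in logarithmic mean exactly when the standard filter does. Both noises may be singular, the limit has the same image as the nominal covariance, and the nominal rate can be approached arbitrarily closely. Under the observability and nondegeneracy assumptions of Section V, rare tolerances of any size are admissible as well. The largest admissible mean tolerance of a given model is not determined here.

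## References

[1] B. C. Levy and R. Nikoukhah, "Robust state space filtering under incremental model perturbations subject to a relative entropy tolerance," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[2] S. Yi and M. Zorzi, "Robust Kalman filtering under model uncertainty: the case of degenerate densities," arXiv:2108.11266, 2021.

[3] B. C. Levy and M. Zorzi, "A contraction analysis of the convergence of risk-sensitive filters," *SIAM J. Control Optim.*, vol. 54, 2016.

[4] M. Zorzi and B. C. Levy, "On the convergence of a risk sensitive like filter," in *Proc. IEEE Conf. Decision and Control*, 2015.

[5] M. Zorzi, "Convergence analysis of a family of robust Kalman filters based on the contraction principle," *SIAM J. Control Optim.*, vol. 55, 2017.

[6] M. Zorzi and S. Yi, "On the convergence of degenerate risk sensitive filters," *Systems Control Lett.*, 2024.

[7] B. D. O. Anderson and J. B. Moore, "Detectability and stabilizability of time-varying discrete-time linear systems," *SIAM J. Control Optim.*, vol. 19, 1981.

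[8] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, 1993.

[9] P. Bougerol, "Almost sure stabilizability and Riccati's equation of linear systems with random parameters," *SIAM J. Control Optim.*, vol. 33, 1995.

[10] S. Kar, B. Sinopoli, and J. M. F. Moura, "Kalman filtering with intermittent observations: weak convergence to a stationary distribution," arXiv:0903.2890, 2009.

[11] T. Zhou, "Asymptotic behavior of the pseudo-covariance matrix of a robust state estimator with intermittent measurements," arXiv:1401.4023, 2014.

[12] M. Bocquet, K. S. Gurumoorthy, A. Apte, A. Carrassi, C. Grudzien, and C. K. R. T. Jones, "Degenerate Kalman filter error covariances and their convergence onto the unstable subspace," arXiv:1604.02578, 2016.

[13] J. F. C. Kingman, "Subadditive ergodic theory," *Ann. Probab.*, vol. 1, 1973.

[14] L. Arnold, *Random Dynamical Systems*. Springer, 1998.

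[15] M. A. Krasnosel'skii, *Positive Solutions of Operator Equations*. Noordhoff, 1964.

[16] H. Hennion, "Loi des grands nombres et perturbations pour des produits réductibles de matrices aléatoires indépendantes," *Z. Wahrsch. Verw. Gebiete*, vol. 67, 1984.
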